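# Order-2 Asymptotic Optimality of Consensus-Based Sequential Tests: The Exact Tail Condition and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sequential hypothesis testing in a network of $K$ sensors that has no fusion center and in which sampling and consensus averaging run concurrently. Li and Wang analyzed the consensus-algorithm-based distributed sequential probability ratio test (CA-DSPRT). They showed that its expected sample size is within a constant of the centralized optimum when the log-likelihood ratios have exponential moments of order $K\sqrt K$. We first replace this assumption by a necessary and sufficient one: the Rényi divergences must be finite at an order given by the peak gain of the consensus iteration. When this fails, the gap diverges for every choice of thresholds, and for nonnegative weights we determine the first-order loss exactly. We then remove the assumption. Each sensor sends the same messages as before, but averages its past consensus values with weights derived from the return time of a Markov chain. The resulting test is order-2 optimal whenever the Kullback–Leibler divergences are finite, on any strongly connected directed network. Its thresholds are distribution-free, and its gap has an explicit bound at all error levels. A batched version gives guarantees of the same kind on time-varying networks and under random link failures.

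## I. Introduction

For two simple hypotheses, the sequential probability ratio test (SPRT) minimizes both expected sample sizes at its error levels [2]. The SPRT adds up log-likelihood ratios (LLRs), and its error guarantee holds however heavy their tails are. When the samples are spread over a network without a fusion center, no sensor knows the current value of this sum. A common remedy is to let each sensor repeatedly average its statistic with those of its neighbours, and to multiply the result by the number of sensors.

Averaging eventually gives every sample the correct weight of one. Before that happens, a sample may be counted with a much larger weight at nearby sensors, so that one unusual observation can trigger a wrong decision. This paper determines when that effect destroys asymptotic optimality, and shows how to eliminate it.

### A. Overview

Braca *et al.* [3] studied sequential tests based on running consensus for hypotheses that approach each other. Sahu and Kar [4] bounded the errors and delays of a consensus test for a Gaussian mean shift, and Liu and Mei [5] sharpened these bounds. Rangi *et al.* [6] obtained first-order optimality for a distributed test with controlled sensing. For fixed sample sizes, Bajović *et al.* [7] found a connectivity threshold for optimal error exponents with non-Gaussian data. More recently, Carpentiero *et al.* [8] quantified the unavoidable cost of decentralization in that setting, assuming that the LLRs have all exponential moments.

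The closest work is by Li and Wang [1], whose main theorem is, to our knowledge, the most general order-2 result for a consensus test. It assumes that the weight matrix has unit row and column sums and second singular value below one, and that
$$\mathbb E_i\exp\big(K\sqrt K\,|s_t^{(k)}|\big)<\infty,\qquad i=0,1,\tag{1}$$
for every LLR $s_t^{(k)}$. Assumption (1) becomes more restrictive as the network grows. It already fails, for every $K$, when one tests whether a Gaussian variance has doubled. Weaker matrix conditions, time-varying topologies and link failures are left open in [1]. Flooding the raw samples, also analyzed there, does not overweight any sample, but its messages grow with $K$.

The mechanism behind our converse is familiar from perturbed random walks. There, a light-tailed perturbation preserves the Cramér–Lundberg exponent and a heavy-tailed one does not [9]. Our perturbation is a moving average of the walk's own increments, and we analyze it directly.

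### B. Contributions

- We give a necessary and sufficient condition for order-2 optimality of the CA-DSPRT (Theorem 1). It applies to every weight matrix for which consensus converges to the average. For nonnegative weights we also find the exact first-order loss.
- We show that a local filter, applied to the unchanged messages, gives order-2 optimality for all models with finite Kullback–Leibler divergences (Theorem 2). The graph may be directed, and the weights need not be doubly stochastic.
- We prove a similar guarantee for a batched test on time-varying networks (Theorem 3) and under random link failures (Corollary 1). For identical sensors and a fixed spectral gap, its excess delay is $O(\log K)$.

Section II sets up the problem and the centralized benchmark. Section III characterizes the CA-DSPRT, and Section IV analyzes the filtered tests. Section V works out examples, and Section VI concludes.

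## II. Problem Statement and Background

There are $K\ge2$ sensors. Under $\mathcal H_i$, sensor $\ell$ observes $X_t^{(\ell)}\sim f_i^{(\ell)}$ in slot $t=1,2,\dots$, independently over sensors and slots. After sampling, the sensors perform $q$ rounds of communication with their neighbours. They continue to sample and communicate after reaching their own decisions. Write
$$s_t^{(\ell)}=\log\frac{f_1^{(\ell)}(X_t^{(\ell)})}{f_0^{(\ell)}(X_t^{(\ell)})},\qquad S_t=\sum_{j=1}^t\sum_{\ell=1}^K s_j^{(\ell)},\qquad |\mathbf s_t|=\sum_{\ell=1}^K|s_t^{(\ell)}|,$$
where $\mathbf s_t$ is the vector of LLRs in slot $t$. The Kullback–Leibler divergences (KLDs) are $\mathcal D_1^{(\ell)}=\mathbb E_1s_1^{(\ell)}$ and $\mathcal D_0^{(\ell)}=-\mathbb E_0s_1^{(\ell)}$, and we put $\mathcal D_i=\sum_\ell\mathcal D_i^{(\ell)}$. Our only standing assumption is
$$0<\mathcal D_0,\mathcal D_1<\infty .$$
Under it the two laws of each sample are equivalent, and the LLRs are integrable. Define
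$$\lambda_\ell(r)=\log\mathbb E_0e^{rs_1^{(\ell)}}=\log\int (f_1^{(\ell)})^r(f_0^{(\ell)})^{1-r},\qquad \Delta=-\sum_\ell\lambda_\ell(1/2)>0 .$$
Each $\lambda_\ell$ is convex, vanishes at $0$ and $1$, and satisfies $\log\mathbb E_1e^{-rs_1^{(\ell)}}=\lambda_\ell(1-r)$. The number $\Delta$ is the Bhattacharyya distance of the whole network.

A test consists of a stopping time $T$ and a decision $d$. It is *admissible* if $\mathbb P_0(d=1)\le\alpha$ and $\mathbb P_1(d=0)\le\beta$. Let $N_i^\star$ be the infimum of $\mathbb E_iT$ over admissible tests that see all samples immediately. Set
$$L_1=\log(1/\alpha),\quad L_0=\log(1/\beta),\quad \delta_1=\beta L_1,\quad \delta_0=\alpha L_0 .$$

**Definition 1.** A family of admissible tests is *order-2 asymptotically optimal* if $\mathbb E_iT-N_i^\star=O(1)$ for $i=0,1$, as $\alpha,\beta\to0$ with $\delta_0+\delta_1=O(1)$.

The side condition is the usual one [10], and holds for instance when $\alpha=\beta$. Exchanging the hypotheses changes the sign of every statistic below. It therefore suffices to treat $\mathbb E_1T$ and the type-I error.

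Call $M\ge0$ *exponentially bounded* if $\mathbb P(M\ge x)\le e^{-x}$ for all $x\ge0$. In that case $\mathbb E(M-x)^+\le e^{-x}$ for $x\ge0$, and in particular $\mathbb EM\le1$. By Ville's inequality, the logarithm of the supremum of a nonnegative supermartingale started at one is exponentially bounded.

Let $\tau(y)=\inf\{t\ge0:S_t\ge y\}$. The next result describes the benchmark without assuming finite variances.

**Proposition 1.** *The following hold under $\mathcal H_1$.*

*(a) For every finite stopping time $\sigma$ there is an exponentially bounded $M$ such that $S_{\sigma+j}-S_\sigma\ge2(j\Delta-M)$ for all $j\ge0$.*

*(b) For every real $y$, integer $m\ge1$ and random variable $R\ge0$, which may depend on the samples in any way,*
$$m\,\mathbb E_1\#\{i\ge0:S_{im}<y+R\}\le\mathbb E_1\tau(y)+m+\frac{2+\mathbb E_1R}{2\Delta}.$$

*(c) Every admissible test satisfies $\mathbb E_1(\tau(L_1)-T)^+\le1+(4+\delta_1)/(2\Delta)$. Moreover,*
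$$\mathbb E_1\tau(L_1)-1-\frac{4+\delta_1}{2\Delta}\le N_1^\star\le\mathbb E_1\tau(L_1).\tag{2}$$

*Proof.* (a) Apply Ville's inequality to the martingale $\exp\{j\Delta-(S_{\sigma+j}-S_\sigma)/2\}$.

(b) By (a) with $\sigma=\tau(y)$, every $t$ with $S_t<y+R$ satisfies $t<t^*:=\tau(y)+(R/2+M)/\Delta$. The interval $[0,t^*)$ contains at most $t^*/m+1$ multiples of $m$. Take expectations.

(c) We may assume $T<\infty$ almost surely, replacing $T$ by $\min\{T,\tau(L_1)\}$ and deciding $1$ when the latter time comes strictly first; on that event $S_T\ge L_1$, so it contributes nothing below. A change of measure gives
$$\mathbb P_1(S_T<L_1-x)\le\beta+e^{-x}\quad(0\le x\le L_1),\qquad \mathbb P_1(S_T<L_1-x)\le e^{L_1-x}\quad(x>L_1).$$
Integrating over $x$ yields $\mathbb E_1(L_1-S_T)^+\le2+\delta_1$. By (a) with $\sigma=T$,
$$(\tau(L_1)-T)^+\le1+\frac{(L_1-S_T)^+/2+M}{\Delta}.$$
This proves the first claim and the lower bound in (2). For the upper bound, the SPRT with continuation interval $(-L_0,L_1)$ is admissible and stops by time $\tau(L_1)$. ∎

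The elementary renewal theorem gives $\mathbb E_1\tau(y)\sim y/\mathcal D_1$. If the LLRs have finite variance, Lorden's inequality [11] gives $\mathbb E_1\tau(y)\le y/\mathcal D_1+O(1)$. In that case our upper bounds also take the form $\mathbb E_iT\le L_i/\mathcal D_i+O(1)$ used in [1], with no side condition.

## III. Exact Condition for Asymptotic Optimality of the CA-DSPRT

Given a weight matrix $\mathbf W$ supported on the graph, the sensors run
$$\boldsymbol\eta_t=\mathbf W^q(\boldsymbol\eta_{t-1}+\mathbf s_t),\qquad\boldsymbol\eta_0=\mathbf 0.\tag{3}$$
Fix a sensor $k$. Its scaled statistic is
$$Z_t=K\eta_t^{(k)}=\sum_{n=1}^t\sum_\ell g_{n,\ell}\,s_{t-n+1}^{(\ell)},\qquad g_{n,\ell}=K(\mathbf W^{qn})_{k\ell}.$$
We call $g_{n,\ell}$ the *gain* of a sample of age $n$ from sensor $\ell$. For thresholds $A,B>0$, the CA-DSPRT stops at the first $t$ with $Z_t\notin(-A,B)$. It decides $1$ if the exit is upward and $0$ otherwise.

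### A. Necessary and Sufficient Condition

Let $\mathbf J=\mathbf 1\mathbf 1^T/K$.

**Condition 1.** $\mathbf W^n\to\mathbf J$ as $n\to\infty$.

Equivalently, $\mathbf W$ has unit row and column sums and $\mathbf W-\mathbf J$ has spectral radius below one [12]. The convergence is then geometric. Define the *peak gain*
$$\kappa_\ell=\sup_{n\ge1}\max\{g_{n,\ell},\,1-g_{n,\ell}\}\ge1 .$$
If $\mathbf W$ is nonnegative, then $\kappa_\ell=\sup_ng_{n,\ell}\le K$.

**Condition 2.** For every $\ell$, both $\lambda_\ell(\kappa_\ell)$ and $\lambda_\ell(1-\kappa_\ell)$ are finite. In other words, both Rényi divergences of order $\kappa_\ell$ between $f_0^{(\ell)}$ and $f_1^{(\ell)}$ are finite.

The supremum defining $\kappa_\ell$ is attained whenever it exceeds one. By convexity, Condition 2 is therefore equivalent to
$$\lambda_\ell(g_{n,\ell})<\infty\quad\text{and}\quad\lambda_\ell(1-g_{n,\ell})<\infty\qquad\text{for all }n,\ell.\tag{4}$$
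The matrix assumption of [1] implies Condition 1 and $|g_{n,\ell}|\le K$. Together with (1), it also implies (4).

**Theorem 1.** *Assume Condition 1.*

*(a) If Condition 2 holds, there is a constant $c$ such that the thresholds $A=L_0+c$ and $B=L_1+c$ make the CA-DSPRT order-2 asymptotically optimal at sensor $k$.*

*(b) If Condition 2 fails, there is an $i\in\{0,1\}$ such that $\mathbb E_iT-N_i^\star\to\infty$ in the regime of Definition 1, for every choice of admissible thresholds.*

*(c) Suppose that $\mathbf W$ is nonnegative, and put*
$$r_\ell=\sup\{r:\lambda_\ell(r)<\infty\}\in[1,\infty],\qquad\rho=\max\Big\{1,\ \max_\ell\frac{\kappa_\ell}{r_\ell}\Big\}.$$
*Let $N_1^{\rm ca}$ be the infimum of $\mathbb E_1T$ over admissible thresholds. Then*
$$\limsup_{\alpha=\beta\to0}\frac{N_1^{\rm ca}}{N_1^\star}=\rho .$$
*The limit exists if $\rho=1$, or if $x^{-1}\log\mathbb P_0(s_1^{(\ell)}\ge x)\to-r_\ell$ for some maximizing $\ell$.*

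The proof rests on four lemmas. Throughout, let
$$\epsilon_n=\sup_{n'\ge n}\max_\ell|g_{n',\ell}-1|,\qquad\bar g=1+\epsilon_1,\qquad\Pi_t=\sum_{n=1}^t\epsilon_n|\mathbf s_{t-n+1}|.$$
The sequence $\epsilon_n$ is nonincreasing and summable. We use three facts.

- **(F1)** For every $j\ge0$, the total contribution of slots $1,\dots,t$ to $Z_{t+j}$ differs from $S_t$ by at most $\Pi_t$.
- **(F2)** Integrability gives $\max_{j\le t}|\mathbf s_j|=o(t)$ almost surely, so $\Pi_t=o(t)$. Hence $Z_t/t\to\mathcal D_1$ under $\mathcal H_1$, and $Z_t/t\to-\mathcal D_0$ under $\mathcal H_0$.
- **(F3)** For each fixed $t$, reversing the order of $\mathbf s_1,\dots,\mathbf s_t$ preserves their joint law. Thus $Z_t$ has the law of $\tilde Z_t=\sum_{n\le t}\sum_\ell g_{n,\ell}s_n^{(\ell)}$, a process with independent increments.

**Remark 1.** The arXiv version of [1] applies such a reversal inside a supremum over $t$. That step is not valid in general: for unbounded LLRs, $\sup_t\Pi_t$ is typically infinite. We use reversal only term by term in sums over $t$, and we rely on no estimate from [1].

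**Lemma 1.** *(i) For each $c\ge0$ there is a constant $C$ such that $\mathbb E_1T\le\mathbb E_1\tau(B-c)+C$ for all $A,B$.*

*(ii) If both error probabilities tend to zero, then $A,B\to\infty$ and $\mathbb E_1T\ge(1-o(1))B/\mathcal D_1$.*

*Proof.* (i) We have $Z_t<B$ for all $t<T$. The variable $\tilde\Pi=\sum_{n\ge1}\epsilon_n|\mathbf s_n|$ is integrable, and $\tilde Z_t\ge S_t-\tilde\Pi$. By (F3),
$$\mathbb E_1T\le\sum_{t\ge0}\mathbb P_1(\tilde Z_t<B)\le\mathbb E_1\#\{t\ge0:S_t<B+\tilde\Pi\}.$$
Apply Proposition 1(b) with $m=1$, $y=B-c$ and $R=c+\tilde\Pi$.

(ii) Fix $n$. The two laws of the first $n$ slots are equivalent, so $\mathbb P_1(T\le n,d=1)\to0$. Therefore
$$\mathbb P_1(Z_n\ge B)\le\mathbb P_1(T\le n)\to0 .$$
Since $n$ is arbitrary, (F2) forces $B\to\infty$. By symmetry $A\to\infty$.

Now take $n=\lfloor(1-\varepsilon)B/\mathcal D_1\rfloor$ with $0<\varepsilon<1$. By (F2),
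$$\mathbb P_1(T\le n)\le\mathbb P_1(d=0)+\mathbb P_1\Big(\max_{t\le n}Z_t\ge B\Big)\to0 .$$
This gives the lower bound. ∎

**Lemma 2.** *Let $0<\theta\le1$, and suppose that $\lambda_\ell(\theta g_{n,\ell})<\infty$ for all $n,\ell$. Then $\mathbb P_0(d=1)\le C_\theta e^{-\theta B}$ for all $A,B$, where $C_\theta$ is a finite constant.*

*Proof.* Put $\psi_n(u)=\sum_\ell\lambda_\ell(u\theta g_{n,\ell})$. We first check that
$$c_1:=\sum_n\psi_n(1)^+<\infty .$$
Terms with $\theta g_{n,\ell}\in[0,1]$ are nonpositive, and only finitely many gains are negative. If $\theta g_{n,\ell}>1$, let $v=\max_{n'}\theta g_{n',\ell}$. Convexity then gives $\lambda_\ell(\theta g_{n,\ell})\le\epsilon_n\lambda_\ell(v)/(v-1)$, which is summable.

Next, the numbers $\psi_n(1/2)$ are finite and converge to $\sum_\ell\lambda_\ell(\theta/2)<0$. Consequently
$$c_2:=\sup_{t\ge0}\sum_{j\ge0}\exp\Big(\sum_{n=t+1}^{t+j}\psi_n(1/2)\Big)<\infty .$$

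Let $\nu=\inf\{t:\tilde Z_t\ge B\}$. Under $\mathcal H_0$, the process $\exp\{\theta\tilde Z_t-\sum_{n\le t}\psi_n(1)^+\}$ is a supermartingale. Hence $\mathbb E_0[e^{\theta\tilde Z_\nu};\nu<\infty]\le e^{c_1}$.

Apply the union bound, then (F3), and then a Chernoff bound conditionally on the samples up to time $\nu$:
$$\mathbb P_0(d=1)\le\sum_t\mathbb P_0(\tilde Z_t\ge B)\le c_2\,\mathbb E_0\big[e^{\theta(\tilde Z_\nu-B)/2};\nu<\infty\big].$$
Since $\tilde Z_\nu\ge B$, removing the factor $1/2$ can only increase the right side. It is therefore at most $c_2e^{c_1}e^{-\theta B}$. ∎

The converse needs control of the perturbation up to a first-passage time. For $y>0$, define
$$\Gamma(y)=\max_{0\le t\le\tau(y)}(S_t+\Pi_t)-y .$$

**Lemma 3.** $\ \sup_{y>0}\mathbb P_1(\Gamma(y)>c)\to0$ *as* $c\to\infty$.

*Proof.* If $\Gamma(y)>c>0$, then some $t\ge1$ satisfies
$$y+c-|\mathbf s_t|-\Pi_t<S_{t-1}<y .$$
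Put $S'_j=S_{j+1}-S_1$ and $V=|\mathbf s_1|+\tilde\Pi$. Reversal turns $S_{t-1}$ into $S'_{t-1}$, and turns $|\mathbf s_t|+\Pi_t$ into a variable bounded by $V$. Summing over $t$ gives
$$\mathbb P_1(\Gamma(y)>c)\le\mathbb E_1\big[\#\{j\ge0:y-V<S'_j<y\};\,V>c\big].$$

For each integer $i$, apply Proposition 1(a) to the walk $S'$ at its first passage above $y-2^i$. It shows that $S'$ visits $[y-2^i,y)$ at most $1+(2^{i-1}+M_i)/\Delta$ times, with $M_i$ exponentially bounded. On the event $\{2^{i-1}<V\le2^i\}$, this number is at most
$$1+\frac{2V+(M_i-2^{i-1})^+}{\Delta}.$$
Therefore
$$\mathbb P_1(\Gamma(y)>c)\le\mathbb E_1\Big[1+\frac{2V}{\Delta};\,V>c\Big]+\frac1\Delta\sum_{i:\,2^i>c}e^{-2^{i-1}}.$$
The bound does not depend on $y$, and it tends to zero because $V$ is integrable. ∎

**Lemma 4.** *If $\lambda_{\ell_0}(g_{n_0,\ell_0})=\infty$ for some $n_0,\ell_0$, then $e^B\,\mathbb P_0(d=1)\to\infty$ as $A,B\to\infty$.*

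*Proof.* We construct many disjoint ways to err. In each of them, the walk climbs to about $B-x$, and one amplified sample supplies the remaining $x$.

Write $g=g_{n_0,\ell_0}$, $\xi_t=g\,s_t^{(\ell_0)}$ and $p_x=\mathbb P_0(x\le\xi_1<x+1)$ for integers $x$. By hypothesis $g\ne0$ and $\sum_{x\ge0}e^xp_x=\infty$. Choose constants as follows:

- $c_1$ such that $\mathbb P_1(\Gamma(y)>c_1)\le1/8$ for all $y>0$, using Lemma 3;
- an integer $x_0\ge0$ such that $\mathbb P_1(\xi_1\ge x_0)\le1/8$;
- $c_2$ such that $\mathbb P_0(F)\ge1/2$, where $F$ is the event that the absolute values of all LLRs in slots $1,\dots,n_0$, other than $s_1^{(\ell_0)}$, sum to at most $c_2/\bar g$.

Fix $x_1>x_0$ and let $B>x_1$. For integers $x\in[x_0,x_1]$, set
$$y_x=B+c_1+c_2-x,\qquad\sigma_x=\tau(y_x),\qquad V_x=\{\sigma_x<\infty,\ x\le\xi_{\sigma_x+1}<x+1\}.$$
Let $F_x$ be the event $F$ for the samples that follow time $\sigma_x$. Let $G_x$ be the event on which all of the following hold:

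1. $\sigma_x<\infty$ and $\Gamma(y_x)\le c_1$;
2. $Z_t>-A$ for all $t\le\sigma_x$;
3. no $V_{x'}$ with $\sigma_{x'}<\sigma_x$ occurs.

The event $G_x$ is determined at time $\sigma_x$. We have $\sum_{x'}\mathbb P_1(V_{x'})\le\mathbb P_1(\xi_1\ge x_0)\le1/8$. Also, $\mathbb P_1(\inf_tZ_t\le-A)\le1/4$ for large $A$, by (F2). Hence $\mathbb P_1(G_x)\ge1/2$.

On $G_x$ we have $S_{\sigma_x}\le y_x+c_1$. A change of measure and the strong Markov property show that $E_x=G_x\cap V_x\cap F_x$ satisfies
$$\mathbb P_0(E_x)\ge\mathbb E_1[e^{-S_{\sigma_x}};G_x]\,\frac{p_x}{2}\ge\frac14\,e^{-B-2c_1-c_2}\,e^xp_x .$$

The events $E_x$ are disjoint. If $\sigma_x=\sigma_{x'}$ with $x\neq x'$, then $V_x$ and $V_{x'}$ are incompatible. If $\sigma_{x'}<\sigma_x$, then $G_x$ excludes $V_{x'}$.

On $E_x$ we have $\Pi_{\sigma_x}\le c_1$, so (F1) gives
$$Z_{\sigma_x+n_0}\ge y_x-c_1+x-c_2=B .$$
For $1\le j<n_0$, the same reasoning gives $Z_{\sigma_x+j}\ge B-x_1-\bar g(x_1+1)/|g|$, which is positive for large $B$. The statistic thus reaches $B$ before $-A$, and $d=1$ on $E_x$. It follows that
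$$\liminf_{A,B\to\infty}e^B\,\mathbb P_0(d=1)\ge\frac14e^{-2c_1-c_2}\sum_{x=x_0}^{x_1}e^xp_x .$$
Let $x_1\to\infty$. ∎

*Proof of Theorem 1(a).* By (4), Lemma 2 applies with $\theta=1$, and so does its counterpart with the hypotheses exchanged. A large enough constant $c$ therefore makes the thresholds admissible. Lemma 1(i) gives $\mathbb E_1T\le\mathbb E_1\tau(L_1)+C$. Comparison with (2) finishes the proof. ∎

*Proof of Theorem 1(b).* After exchanging the hypotheses if necessary, some $\lambda_\ell(g_{n,\ell})$ is infinite. Lemmas 1(ii) and 4 show that admissible thresholds satisfy $B-L_1\to\infty$.

Write $\tau=\tau(L_1)$ and fix $j$. By (F1),
$$\max_{t\le\tau+j}Z_t\le L_1+\Gamma(L_1)+\bar g\sum_{i=1}^j|\mathbf s_{\tau+i}| .$$
The last two terms are bounded in $\mathbb P_1$-probability, by Lemma 3 and the strong Markov property. Hence $\mathbb P_1(T\le\tau+j)\le\beta+o(1)\to0$. Since $j$ is arbitrary, $\mathbb E_1(T-\tau)^+\to\infty$. Proposition 1(c) now yields
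$$\mathbb E_1T-N_1^\star\ge\mathbb E_1(T-\tau)^+-\mathbb E_1(\tau-T)^+\to\infty.\qquad∎$$

### B. First-Order Loss

*Proof of Theorem 1(c).* By (2), $N_1^\star\sim L_1/\mathcal D_1$.

For the upper bound, take $0<\theta<1/\rho$. Then $0\le\theta g_{n,\ell}<r_\ell$, so Lemma 2 allows $B=(L_1+\log C_\theta)/\theta$. By (F2), a sufficiently large $A$ meets the other error constraint. The bound of Lemma 1(i) does not depend on $A$, so $\limsup N_1^{\rm ca}/N_1^\star\le1/\theta$. Let $\theta\uparrow1/\rho$. Since $N_1^{\rm ca}\ge N_1^\star$, this settles the case $\rho=1$.

Suppose now that $\rho>1$. Let $\ell_0$ be a maximizing sensor, and choose $n_0$ with $g_{n_0,\ell_0}=\kappa_{\ell_0}$. Define $F$ and $c_2$ as in the proof of Lemma 4. Consider the event
$$F\cap\{\kappa_{\ell_0}s_1^{(\ell_0)}\ge B+c_2\}.$$
All gains are nonnegative, so on this event $Z_t\ge-c_2$ for $t\le n_0$, and $Z_{n_0}\ge B$. Whenever $A>c_2$, we obtain
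$$\mathbb P_0(d=1)\ge\tfrac12\,\mathbb P_0\big(\kappa_{\ell_0}s_1^{(\ell_0)}\ge B+c_2\big).\tag{5}$$

The definition of $r_{\ell_0}$ means that $\limsup_{x\to\infty}x^{-1}\log\mathbb P_0(s_1^{(\ell_0)}\ge x)=-r_{\ell_0}$. Fix $\theta>1/\rho$. There are then arbitrarily large $z$ for which the right side of (5), evaluated at $B=z$, exceeds $e^{-\theta z}$.

For such $z$, take $\alpha=\beta=e^{-\theta z}$. By Lemma 1(ii), admissible thresholds eventually have $A>c_2$. By (5) they then have $B>z=L_1/\theta$. Lemma 1(ii) gives
$$N_1^{\rm ca}\ge(1-o(1))\frac{L_1}{\theta\mathcal D_1}$$
along this sequence. Let $\theta\downarrow1/\rho$. If the tail exponent is a true limit, every large $z$ can be used, and the ratio converges. ∎

## IV. Asymptotic Optimality Without a Tail Condition

Theorem 1 shows that only gains outside $[0,1]$ cause trouble. We now construct statistics whose gains increase from zero to one.

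### A. The Return-Time Filter

Keep recursion (3), and hence all of its messages. Write $\mathbf Q=\mathbf W^q$. In place of Condition 1, assume the following.

**Condition 3.** The matrix $\mathbf Q$ is nonnegative and irreducible, and its columns sum to one.

Such weights exist on every strongly connected directed graph. For example, each sensor may split its value equally among itself and its out-neighbours.

Consider the Markov chain that moves from $\ell$ to $\ell'$ with probability $Q_{\ell'\ell}$, and write $\Pr_\ell$ for its law when started at $\ell$. Let $H\ge1$ be the first positive time at which it is at $k$. Define
$$c_j=\Pr\nolimits_k(H>j),\qquad h_\ell=\sum_{n\ge1}\Pr\nolimits_\ell(H>n)<\infty .$$
Thus $h_\ell+1$ is the mean of $H$ from $\ell$. Sensor $k$ computes
$$Y_t=\sum_{j=0}^{t-1}c_j\,\eta_{t-j}^{(k)}\tag{6}$$
and stops when $Y_t\notin(-A,B)$, deciding according to the side of exit.

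The coefficients depend only on the network. They can be computed in advance from the identities $\sum_{j=0}^nc_j(\mathbf Q^{n-j})_{kk}=1$, $n\ge0$. If $\mathbf Q$ is doubly stochastic, Kac's formula gives $\sum_jc_j=K$. In that case (6) is simply a weighted time average of the CA-DSPRT statistic.

Local filtering of consensus iterates has been used before to compute a static average in finite time [13]. Here its purpose is to keep the gains within $[0,1]$ while new samples arrive.

**Theorem 2.** *Assume Condition 3, and take $A=L_0+1$ and $B=L_1+1$. For all $\alpha,\beta\in(0,1)$, the test based on (6) is admissible and satisfies*
$$\mathbb E_iT-N_i^\star\le2+\frac{8+\delta_i+\sum_\ell h_\ell\,\mathcal D_i^{(\ell)}}{2\Delta},\qquad i=0,1 .$$
*In particular, it is order-2 asymptotically optimal at every sensor, for every model with finite KLDs.*

We need two lemmas. The first identifies the gains of the filtered statistic.

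**Lemma 5.** $\ Y_t=\sum_{n=1}^t\sum_\ell\Pr_\ell(H\le n)\,s_{t-n+1}^{(\ell)}$.

*Proof.* By (3) and (6), the coefficient of $s_{t-n+1}^{(\ell)}$ is
$$\sum_{j=0}^{n-1}(\mathbf Q^{n-j})_{k\ell}\,\Pr\nolimits_k(H>j).$$
The $j$th term is the probability that, starting from $\ell$, the last visit to $k$ during steps $1,\dots,n$ occurs at step $n-j$. These events partition $\{H\le n\}$. ∎

The second lemma controls the error probability. Its final step is the known argument showing that $e$ times a geometric mean of arbitrarily dependent p-values is a p-value; see [14].

**Lemma 6.** *Let $w_t(j,\ell)\in[0,1]$ be deterministic and nondecreasing in $t$, with $w_0=0$ and with finitely many nonzero values for each $t$. For $B\ge1$,*
$$\mathbb P_0\Big(\sup_t\sum_{j,\ell}w_t(j,\ell)\,s_j^{(\ell)}\ge B\Big)\le e^{1-B}.$$

*Proof.* For $u\in(0,1)$, let $Y_t^u$ be the sum of those $s_j^{(\ell)}$ for which $w_t(j,\ell)>u$. The weighted sum in the lemma equals $\int_0^1Y_t^u\,du$.

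For fixed $u$, the index sets increase with $t$. Hence $e^{Y_t^u}$ is a likelihood-ratio martingale in the filtration generated by the samples included so far. It follows that $M_u=\sup_tY_t^u$ is exponentially bounded under $\mathbb P_0$.

The supremum in the lemma is at most $\bar M=\int_0^1M_u\,du$. By the inequalities of Markov and Jensen,
$$\mathbb P_0(\bar M\ge B)\le\mathbb E_0(\bar M-B+1)^+\le\int_0^1\mathbb E_0(M_u-B+1)^+\,du\le e^{1-B}.\qquad∎$$

*Proof of Theorem 2.* Admissibility follows from Lemmas 5 and 6. By Lemma 5 and reversal, $Y_t$ has the law of $S_t-R_t$, where
$$R_t=\sum_{n\le t}\sum_\ell\Pr\nolimits_\ell(H>n)\,s_n^{(\ell)} .$$

Fix $N$. Since $\lambda_\ell\le0$ on $[0,1]$, the process $e^{R_t-R_N}$, read from $t=N$ down to $t=0$, is a $\mathbb P_1$-supermartingale started at one. Therefore
$$\mathbb E_1\max_{0\le t\le N}R_t\le1+\mathbb E_1R_N\le1+\sum_\ell h_\ell\,\mathcal D_1^{(\ell)} .$$
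By monotone convergence, the same bound holds for $R=\sup_{t\ge0}R_t\ge0$. Proposition 1(b) then gives
$$\mathbb E_1T\le\sum_{t\ge0}\mathbb P_1(Y_t<B)\le\mathbb E_1\#\{t\ge0:S_t<L_1+1+R\}\le\mathbb E_1\tau(L_1)+1+\frac{4+\sum_\ell h_\ell\mathcal D_1^{(\ell)}}{2\Delta}.$$
Subtract the lower bound in (2). ∎

### B. Time-Varying Networks and Link Failures

Filter (6) requires a fixed, known matrix, and its gap bound involves hitting times. A batched variant needs only $K$ and a bound on the mixing time. Divide time into blocks of $m$ slots.

**Condition 4.** During block $r$, the sensors can apply a deterministic matrix $\mathbf Q_r$ that has unit row and column sums and satisfies $\|\mathbf Q_r-\mathbf J\|_2\le1/(8K^2)$.

This can be arranged, with one scalar broadcast per round, in each of the following cases.

- Under Condition 1, take $\mathbf Q_r=\mathbf W^{mq}$ with $m$ large. If $\sigma=\|\mathbf W-\mathbf J\|_2\in(0,1)$, it suffices to take
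$$m=\Big\lceil\frac{\log(8K^2)}{q\log(1/\sigma)}\Big\rceil.\tag{7}$$
- Let the weights be a deterministic sequence of doubly stochastic matrices with positive diagonals and with nonzero entries bounded away from zero. Suppose the union of their graphs over every window of some fixed length is strongly connected. Their products then converge to $\mathbf J$ at a uniform geometric rate [15], so a finite $m$ exists.

Let $\bar{\mathbf s}_r$ be the sum of the LLR vectors in block $r$, and put $\gamma=1/(2K)$. Starting from $\mathbf x_0=\bar{\mathbf s}_0=\mathbf 0$ and $U_0=0$, compute
$$\mathbf x_r=\mathbf Q_r(\mathbf x_{r-1}+\bar{\mathbf s}_{r-1}),\qquad U_r=\gamma U_{r-1}+(1-\gamma)K\,x_r^{(k)} .$$
Sensor $k$ stops at time $T=mr^*$, where $r^*$ is the first $r$ with $U_r\notin(-A,B)$. It decides according to the side of exit.

**Theorem 3.** *Assume Condition 4, and take $A=L_0+1$ and $B=L_1+1$. For all $\alpha,\beta\in(0,1)$, the batched test is admissible and satisfies*
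$$\mathbb E_iT-N_i^\star\le2m+1+\frac{8+\delta_i+m\mathcal D_i/K}{2\Delta},\qquad i=0,1.\tag{8}$$

*Proof.* Fix a block $j\ge1$ and a sensor $\ell$. For $n\ge1$, write the coefficient of $\bar s_j^{(\ell)}$ in $Kx_{j+n}^{(k)}$ as $1+e_n$. Since
$$\mathbf Q_{j+n}\cdots\mathbf Q_{j+1}-\mathbf J=(\mathbf Q_{j+n}-\mathbf J)\cdots(\mathbf Q_{j+1}-\mathbf J),$$
we have $|e_n|\le K(8K^2)^{-n}\le(\gamma/4)^n$.

Write the coefficient of $\bar s_j^{(\ell)}$ in $U_{j+n}$ as $1-v_n$. Then $v_0=1$ and $v_n=\gamma v_{n-1}-(1-\gamma)e_n$. It follows that
$$|v_n-\gamma^n|\le\gamma^n\sum_{i=1}^n4^{-i}\le\frac{\gamma^n}{3},\qquad v_{n-1}-v_n=(1-\gamma)(v_{n-1}+e_n)>0 .$$
The gains therefore increase from zero to one, and Lemma 6 gives admissibility.

The same estimate shows that
$$U_r\ge S_{(r-1)m}-\frac43\sum_{n=1}^{r-1}\gamma^n\sum_\ell\big(\bar s_{r-n}^{(\ell)}\big)^+ .$$
Reversing the first $r-1$ blocks gives $\mathbb P_1(U_r<B)\le\mathbb P_1(S_{(r-1)m}<B+R)$, where
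$$R=\frac43\sum_{n\ge1}\gamma^n\sum_\ell\big(\bar s_n^{(\ell)}\big)^+ .$$

Because $\mathbb E_1e^{-\bar s_n^{(\ell)}}=1$, the negative part of $\bar s_n^{(\ell)}$ has mean at most one. Its positive part thus has mean at most $m\mathcal D_1^{(\ell)}+1$. Moreover, $\frac43\gamma/(1-\gamma)\le1/K$. Hence $\mathbb E_1R\le1+m\mathcal D_1/K$.

Finally, $r^*\le1+\#\{r\ge1:U_r<B\}$, so Proposition 1(b) yields
$$\mathbb E_1T\le2m+\mathbb E_1\tau(L_1)+\frac{4+m\mathcal D_1/K}{2\Delta}.$$
Subtract the lower bound in (2). ∎

Random link failures can be handled by combining this test with Awerbuch's synchronizer [16]. Consider a fixed undirected graph with weights satisfying Condition 1 and one transmission per slot. Suppose that the sets of working directed links are i.i.d. over slots and independent of the samples, and that every link works with positive probability. Let $G$ be the number of slots needed for every link to work at least once. Choose $n\geq1$ with $\|\mathbf W^n-\mathbf J\|_2\le1/(8K^2)$.

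**Corollary 1.** *Under these link failures, the batched test can be implemented so that it is admissible and (8) holds with $m=\lceil2n\,\mathbb EG\rceil$. Each message consists of two real numbers and a counter modulo three.*

*Proof.* Take $\mathbf Q_r=\mathbf W^n$, computed in $n$ rounds, and number the rounds consecutively across blocks. A sensor performs a round once it holds that round's input from every neighbour. It forms the first input of block $r$ once it has finished the previous rounds and slot $(r-1)m$ has ended. Block sums wait in a local buffer until they are needed.

The indices of the latest inputs at adjacent sensors differ by at most one. It therefore suffices to broadcast the two latest inputs and the index modulo three. The values $U_r$, and hence $r^*$ and the decision, are exactly those of the failure-free test.

Call a period in which every link works at least once a *sweep*. If all sensors have formed their inputs to a round, they all complete that round within the next sweep. Put $C_0=0$, and let $C_r$ be the end of $n$ consecutive sweeps started at time $\max\{C_{r-1},(r-1)m\}$. By induction, $U_r$ is available by time $C_r$.

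The total lengths $V_r$ of these groups of sweeps are i.i.d. sums of $n$ independent copies of $G$. The waiting times $\omega_r=(C_{r-1}-(r-1)m)^+$ satisfy $\omega_1=0$ and $\omega_{r+1}=(\omega_r+V_r-m)^+$. Kingman's bound for this recursion [17] gives
$$\mathbb E\omega_r\le\frac{\operatorname{Var}V_1}{2(m-\mathbb EV_1)}\le\frac{\operatorname{Var}G}{2\,\mathbb EG}.$$

Since $\mathbb P(G>s+t)\le\mathbb P(G>s)\,\mathbb P(G>t)$, we have
$$\mathbb EG^2\le2\sum_{s,t\ge0}\mathbb P(G>s+t)\le2(\mathbb EG)^2 .$$
Thus $\mathbb E\omega_r\le\mathbb EG/2$, and $\mathbb EC_r=(r-1)m+\mathbb E\omega_r+n\,\mathbb EG\le rm$.

The index $r^*$ is independent of the links. The expected decision time is therefore at most $m\,\mathbb E_ir^*$, which Theorem 3 bounds. ∎

## V. Examples

The following calculations are analytical. We take identical sensors and $q=1$. By the *ring* we mean the cycle on $K\ge3$ sensors with weight $1/3$ on each sensor and on each of its two neighbours. No entry of $\mathbf W^n$ then exceeds $1/3$, so $\max_\ell\kappa_\ell=K/3$.

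### A. Gaussian Samples

First test $\mathcal N(0,1)$ against $\mathcal N(0,2)$. The LLR is $X^2/4-\frac12\log2$, and $\lambda_\ell(r)$ is finite exactly when $r<2$. Assumption (1) fails for every $K$. On the ring, Theorem 1 gives a complete answer.

| Network size | CA-DSPRT with the best thresholds, $\alpha=\beta\to0$ |
|---|---|
| $K\le5$ | order-2 optimal |
| $K=6$ | $N_1^{\rm ca}/N_1^\star\to1$, but $N_1^{\rm ca}-N_1^\star\to\infty$ |
| $K\ge7$ | $N_1^{\rm ca}/N_1^\star\to K/6$ |

To first order, sensors beyond the sixth bring no benefit under $\mathcal H_1$. The tests of Section IV are order-2 optimal for every $K$.

Next test $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. Condition 2 always holds, so Condition 1 alone makes the CA-DSPRT order-2 optimal. Here $\mathcal D_i=K\mu^2/2$ and $\Delta=K\mu^2/8$, and the right side of (8) equals
$$2m\Big(1+\frac1K\Big)+1+\frac{4(8+\delta_i)}{K\mu^2}.$$
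With $m$ from (7) and with $\sigma$, $\mu$ fixed, this is $O(\log K)$. By comparison, the exponential moment (1) contributes at least $K^2\sigma/(1-\sigma)$ to the gap estimate in [1].

### B. Laplacian Samples

Now let $f_0^{(\ell)}$ be standard Gaussian and $f_1^{(\ell)}$ standard Laplacian. Up to an additive constant, the LLR is $X^2/2-|X|$. Both KLDs are finite, and $r_\ell=1$. For nonnegative weights, Theorem 1(c) gives
$$N_1^{\rm ca}/N_1^\star\to\max_\ell\kappa_\ell .$$
The gains $g_{1,\ell}$ sum to $K$, so this limit exceeds one unless row $k$ of $\mathbf W$ is exactly uniform.

On the ring the limit is $K/3$. To first order, the CA-DSPRT is then no faster under $\mathcal H_1$ than an SPRT that uses only a sensor's own samples and those of its two neighbours. Applying filter (6) to the same messages replaces this factor of $K/3$ by a bounded additive gap.

## VI. Conclusions

The CA-DSPRT is order-2 optimal exactly when the Rényi divergences are finite at the peak gains of the consensus iteration. This restriction comes from the decision statistic and not from the messages. A return-time average of the same consensus values is order-2 optimal whenever the KLDs are finite, with thresholds that exceed Wald's by one. Batching extends the guarantee to time-varying networks and to random link failures.

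We have not shown that the constants in Theorems 2 and 3 are the best possible, and Theorem 1(c) covers only nonnegative weights. It would also be of interest to treat infinite KLDs and sensors whose observations are dependent.
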